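# A One-Step Proof of Convergence for Local Decentralized SGD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local Decentralized SGD (LD-SGD) interleaves local updates and decentralized communication according to an arbitrary schedule. Li, Yang, Wang and Zhang bounded its convergence rate, for non-convex objectives and non-iid data, through three quantities $A_T,B_T,C_T$ determined by the schedule. We give a short, self-contained proof of their theorem. It consists of a single-iteration inequality for a potential function and an elementary inequality for numbers in $[0,1]$. The iterates are never unrolled, and local and communication steps are treated alike. The proof also allows a larger learning rate and lowers the constant in front of $A_T$ from 16 to 2.

**Index Terms:** Distributed optimization, local updates, decentralized SGD, potential functions.

## I. Introduction

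Consider $n\ge2$ worker nodes that cooperate to solve
$$
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{k=1}^n f_k(x),\qquad f_k(x):=\mathbb E_{\xi\sim\mathcal D_k}[F_k(x;\xi)],\tag{1}
$$
where node $k$ can sample only from its own distribution $\mathcal D_k$. In LD-SGD [1], every node takes a stochastic gradient step at every iteration. To save communication, it averages with its neighbors only at the iterations in a prescribed set $\mathcal I_T$. The main result of Li et al. [1, Theorem 1] is a convergence bound valid for every such set.

The difficulty is that a local step does not contract the disagreement among the nodes. Li et al. therefore expand the disagreement as a sum over all past gradients. They bound those gradients by past disagreements, and then solve the resulting inequality. This takes six lemmas, the first of which rests on a lemma of [2].

In this paper we prove the theorem by examining one iteration. Two observations make this possible.

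First, we weight the current disagreement by how long it will survive under the remaining schedule. The weighted disagreement then decreases under every mixing step, even when the mixing matrix is the identity.

Second, disagreement creates an error in the gradients. The *mean* of this error across nodes affects only the averaged model, and its *variance* affects only the next disagreement. The squared mean and the variance add up to the mean square, so one use of smoothness pays for both.

The complete proof is in Appendix A.

## II. Related Work

### A. Decentralized SGD and local updates

Decentralized SGD is analyzed in [3], Local SGD in [4], and their periodic combination in [5]. Centering the gradients when bounding the disagreement, as we do, is a known device; see for example [6]. Takezawa et al. [7] obtain rates that depend on the whole spectrum of a fixed mixing matrix. The contraction framework of [8] gives simple proofs for strongly convex objectives.

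### B. Time-varying communication

Koloskova et al. [9] assume a uniform contraction over windows of $\tau$ steps and unroll the iterates over these windows. Their rates depend on the worst window, whereas $A_T$ and $B_T$ are averages over the schedule (see Section V-B).

Zhang et al. [10] use sums of products of future contraction factors, which resemble our weights. Their stated bound also involves the inverse spectral gap of each single step, which is infinite at a deterministic local update.

### C. Most related work

Adding a multiple of the disagreement to the objective is a standard way to build a potential on a fixed network; see for example [11]. Potentials whose coefficients are computed backward in time appear in the analysis of non-convex SVRG [12].

The closest technique is due to Alghunaim [13]. He applies the classical converse-Lyapunov construction to turn window contraction into a one-step identity, and uses it to analyze gradient tracking for convex objectives. Our weight $m_t$ is a scalar, finite-horizon version of his quadratic form, and we claim no novelty for it. What we add is the cancellation in Lemma 1 and the comparison in Lemma 2. Together they give the theorem of [1], with its own quantities $A_T,B_T,C_T$ and no window assumption.

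## III. Notation and Preliminaries

### A. Notation

Let $[n]=\{1,\dots,n\}$ and $\mathbf Q=\frac1n\mathbf 1_n\mathbf 1_n^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $\mathbf Z=[z^{(1)},\dots,z^{(n)}]\in\mathbb R^{d\times n}$, the mean and variance of the columns are
$$
\overline{\mathbf Z}=\frac1n\sum_{k=1}^n z^{(k)},\qquad 
V(\mathbf Z)=\frac1n\sum_{k=1}^n\|z^{(k)}-\overline{\mathbf Z}\|^2=\frac1n\|\mathbf Z(\mathbf I_n-\mathbf Q)\|_F^2 .
$$
Thus $V$ is a nonnegative quadratic form, and
$$
\|\overline{\mathbf Z}\|^2+V(\mathbf Z)=\frac1n\sum_{k=1}^n\|z^{(k)}\|^2.\tag{2}
$$

Node $k$ holds $x_t^{(k)}$ at step $t$. We write $\mathbf X_t=[x_t^{(1)},\dots,x_t^{(n)}]$ and $\bar x_t=\overline{\mathbf X}_t$, and call $V(\mathbf X_t)$ the disagreement.

### B. Decentralized system

The network is described by a symmetric doubly stochastic matrix $\mathbf W\in\mathbb R^{n\times n}$. Any doubly stochastic $\mathbf M$ satisfies $\mathbf M\mathbf 1_n=\mathbf 1_n$ and $\mathbf M(\mathbf I_n-\mathbf Q)=(\mathbf I_n-\mathbf Q)(\mathbf M-\mathbf Q)$. Hence
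$$
\overline{\mathbf Z\mathbf M}=\overline{\mathbf Z},\qquad V(\mathbf Z\mathbf M)\le\|\mathbf M-\mathbf Q\|^2\,V(\mathbf Z).\tag{3}
$$

## IV. Local Decentralized SGD (LD-SGD)

### A. The Algorithm

Fix a horizon $T$, a learning rate $\eta>0$ and any set $\mathcal I_T\subset[T]$. As in [1], all nodes start from a common point $x_1$, and for $t\in[T]$,
$$
\mathbf X_{t+1}=(\mathbf X_t-\eta\mathbf G_t)\mathbf W_t,\qquad 
\mathbf W_t=\begin{cases}\mathbf W,&t\in\mathcal I_T,\\ \mathbf I_n,&t\notin\mathcal I_T.\end{cases}\tag{4}
$$
The $k$-th column of $\mathbf G_t$ is $\nabla F_k(x_t^{(k)};\xi_t^{(k)})$. The samples $\xi_t^{(k)}\sim\mathcal D_k$ are independent across nodes and steps.

### B. Convergence Analysis

#### 1) Assumptions

We work under the assumptions of [1].

**Assumption 1** (Smoothness). Every $\nabla f_k$ is $L$-Lipschitz.

**Assumption 2** (Bounded variance). For all $k$ and $x$, the stochastic gradient $\nabla F_k(x;\xi)$ with $\xi\sim\mathcal D_k$ has mean $\nabla f_k(x)$, and $\mathbb E\|\nabla F_k(x;\xi)-\nabla f_k(x)\|^2\le\sigma^2$.

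**Assumption 3** (Degree of non-iid). For all $x$, $\frac1n\sum_{k=1}^n\|\nabla f_k(x)-\nabla f(x)\|^2\le\kappa^2$.

**Assumption 4** (Connectivity). The second largest absolute eigenvalue of $\mathbf W$, namely $\rho=\|\mathbf W-\mathbf Q\|$, is less than 1.

#### 2) Main Results

**Definition 1.** Let $\rho_t=\|\mathbf W_t-\mathbf Q\|$, which equals $\rho$ for $t\in\mathcal I_T$ and 1 otherwise. For $s\le t$ let $\rho_{s,t-1}=\prod_{l=s}^{t-1}\rho_l$, where an empty product is 1. Set
$$
A_T=\frac1T\sum_{t=1}^T\sum_{s=1}^{t-1}\rho_{s,t-1}^2,\qquad 
B_T=\frac1T\sum_{t=1}^T\Big(\sum_{s=1}^{t-1}\rho_{s,t-1}\Big)^2,
$$
$$
C_T=\max_{s\in[T]}\sum_{t=s+1}^T\rho_{s,t-1}\sum_{l=1}^{t-1}\rho_{l,t-1}.
$$

These are the quantities of [1]. Indeed, diagonalizing $\mathbf W$ gives $\rho_{s,t-1}=\|\mathbf W_s\cdots\mathbf W_{t-1}-\mathbf Q\|$, and the index $s=T$ contributes only zero to the maximum.

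**Theorem 1** (LD-SGD with any $\mathcal I_T$). *Suppose Assumptions 1–4 hold. Let $f^*=\inf f>-\infty$ and $\Delta=f(x_1)-f^*$. If*
$$
\eta\le\min\Big\{\frac1L,\ \frac1{4L\sqrt{C_T}}\Big\},\tag{5}
$$
*where $1/0=\infty$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2\le
\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\big(2A_T\sigma^2+16B_T\kappa^2\big).\tag{6}
$$

Theorem 1 of [1] assumes $\eta<\min\{\frac1{2L},\frac1{4\sqrt2L\sqrt{C_T}}\}$ and has $16\eta^2L^2(A_T\sigma^2+B_T\kappa^2)$ as its last term, the *residual error*. It is therefore an immediate consequence of the theorem above. Substituting $\eta=\sqrt{n/T}$ gives the next statement, which likewise contains [1, Corollary 1].

**Corollary 1.** *In the setting of Theorem 1, if $\eta=\sqrt{n/T}$ and $T\ge nL^2\max\{1,16C_T\}$, then*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\bar x_t)\|^2\le\frac{2\Delta+L\sigma^2}{\sqrt{nT}}+\frac{nL^2(2A_T\sigma^2+16B_T\kappa^2)}{T}.
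$$

## V. Discussion

### A. Comparison with the original proof

Table I shows what becomes of each step of [1]. The only added estimate is the scalar Lemma 2.

**Table I.** The two proofs side by side.

| Step in [1] | In this paper |
|---|---|
| Descent inequality, imported from [2] (Lemma 1 there) | Proved in two lines, (12) |
| Expansion of the disagreement over the past (Lemma 2 there) | Not needed |
| Orthogonality of noise across steps (Lemma 3 there) | Not needed |
| Second-moment bound on the gradients (Lemma 4 there) | Not needed |
| Bound on the disagreement by its whole history (Lemma 5 there) | Replaced by the one-step bound (13) |
| Solving for the average disagreement (Lemma 6 there) | Not needed, since the terms cancel by (10) |
| Absorbing the leftover averaged gradients | Not needed |

### B. Average versus worst-case mixing

A bound that depends only on a uniform window length cannot replace Theorem 1. Let $\rho=0$, and communicate at every step except for one stretch of $\ell$ local updates that ends before $T$. The nonzero values of $\sum_{s<t}\rho_{s,t-1}$ are then $1,\dots,\ell$. So $A_T=\Theta(\ell^2/T)$ and $B_T=\Theta(\ell^3/T)$. A uniform window must have length $\Omega(\ell)$, and the corresponding coefficients in [9] are at least of order $\ell$ and $\ell^2$.

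### C. Other mixing matrices and initial points

The proof uses only two properties of $\mathbf W_t$: it preserves the mean, and it multiplies $V$ by at most $\rho_t^2\le1$. Theorem 1 therefore holds for any deterministic sequence of doubly stochastic matrices, symmetric or not, with $\rho_t=\|\mathbf W_t-\mathbf Q\|$ and $\rho_{s,t-1}=\prod_{l=s}^{t-1}\rho_l$.

The common starting point is used only to evaluate the initial potential. For arbitrary $\mathbf X_1$, take $\Delta=f(\bar x_1)-f^*$ and add $2L^2m_1V(\mathbf X_1)/T$ to the right side of (6), with $m_1$ as in Appendix A.

## VI. Conclusion

We have derived the convergence theorem for LD-SGD, with slightly better constants, from the change of one potential over one iteration. The quantities $A_T$ and $B_T$ arise by averaging the per-step costs of noise and heterogeneity. The condition on $C_T$ ensures that the gradient error is paid for within the step where it occurs.

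## Appendix A. Proof of Main Result

### A. Additional notation

For $s\in[T]$ define
$$
a_s=\sum_{t=s+1}^T\rho_{s,t-1}^2,\qquad c_s=\sum_{t=s+1}^T\rho_{s,t-1}\sum_{l=1}^{t-1}\rho_{l,t-1}.
$$
In this notation, Definition 1 reads
$$
A_T=\frac1T\sum_{s=1}^Ta_s,\qquad B_T=\frac1T\sum_{s=1}^Tc_s,\qquad C_T=\max_{s\in[T]}c_s.\tag{7}
$$
Let $m_t=1+a_t$ for $t\in[T]$, and let $m_{T+1}=0$. Factoring $\rho_t^2$ out of $a_t$ gives
$$
a_t=\rho_t^2\,m_{t+1},\qquad t\in[T].\tag{8}
$$
The potential is
$$
\Psi_t=\frac2\eta\big(f(\bar x_t)-f^*\big)+2L^2m_tV(\mathbf X_t)\ \ge0 .
$$
We write $\mathbb E_t$ for expectation conditional on the samples drawn before step $t$.

### B. Useful lemmas

**Lemma 1** (One step of the potential). *Let $t\in[T]$. If $\eta L\le1$ and $8\eta^2L^2a_tm_t\le1$, then*
$$
\mathbb E_t\Psi_{t+1}\le\Psi_t-\|\nabla f(\bar x_t)\|^2+\frac{\eta L\sigma^2}{n}+\eta^2L^2\big(2a_t\sigma^2+8a_tm_t\kappa^2\big).\tag{9}
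$$

*Proof.* Write $\mathbf G_t=\mathbf H+\mathbf D+\mathbf N$. Here $\mathbf H$ has columns $\nabla f_k(\bar x_t)$, the error $\mathbf D$ has columns $\nabla f_k(x_t^{(k)})-\nabla f_k(\bar x_t)$, and $\mathbf N$ is the sampling noise. Then $\overline{\mathbf H}=\nabla f(\bar x_t)$, and $V(\mathbf H)\le\kappa^2$ by Assumption 3. By (2) and Assumption 1,
$$
\|\overline{\mathbf D}\|^2+V(\mathbf D)\le L^2V(\mathbf X_t).\tag{10}
$$
Conditionally on the past, $\mathbf H$ and $\mathbf D$ are fixed, and the columns of $\mathbf N$ are independent with mean zero. So Assumption 2 and (2) give
$$
\mathbb E_t\mathbf N=\mathbf 0,\qquad \mathbb E_t\|\overline{\mathbf N}\|^2\le\sigma^2/n,\qquad \mathbb E_tV(\mathbf N)\le\sigma^2.\tag{11}
$$

*The mean.* By (3) and (4), $\bar x_{t+1}=\bar x_t-\eta(\overline{\mathbf H}+\overline{\mathbf D}+\overline{\mathbf N})$. Therefore
$$
\begin{aligned}
\frac2\eta\,\mathbb E_t\big[f(\bar x_{t+1})-f(\bar x_t)\big]
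&\overset{(a)}{\le}-2\langle\overline{\mathbf H},\overline{\mathbf H}+\overline{\mathbf D}\rangle+\eta L\|\overline{\mathbf H}+\overline{\mathbf D}\|^2+\frac{\eta L\sigma^2}{n}\\
&\overset{(b)}{\le}-\|\nabla f(\bar x_t)\|^2+\|\overline{\mathbf D}\|^2+\frac{\eta L\sigma^2}{n},
\end{aligned}\tag{12}
$$
where (a) uses (11) and the smoothness bound $f(x+v)\le f(x)+\langle\nabla f(x),v\rangle+\frac L2\|v\|^2$, and (b) replaces $\eta L$ by 1 in the middle term and expands the square.

*The variance.* We have
$$
\begin{aligned}
m_{t+1}\mathbb E_tV(\mathbf X_{t+1})
&\overset{(c)}{\le}a_tV\big(\mathbf X_t-\eta(\mathbf H+\mathbf D)\big)+\eta^2a_t\sigma^2\\
&\overset{(d)}{\le}\big(a_t+\tfrac12\big)V(\mathbf X_t)+\eta^2a_t(1+2a_t)V(\mathbf H+\mathbf D)+\eta^2a_t\sigma^2\\
&\overset{(e)}{\le}\big(m_t-\tfrac12\big)V(\mathbf X_t)+4\eta^2a_tm_t\big(\kappa^2+V(\mathbf D)\big)+\eta^2a_t\sigma^2.
\end{aligned}\tag{13}
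$$
Here (c) uses (3), (8) and (11). Step (d) adds the nonnegative quantity $\frac12V\big(\mathbf X_t+2\eta a_t(\mathbf H+\mathbf D)\big)$, which cancels the cross term. Step (e) uses $1+2a_t\le2m_t$ and $V(\mathbf H+\mathbf D)\le2\kappa^2+2V(\mathbf D)$.

Now add $2L^2$ times (13) to (12). The result is (9) with the extra term
$$
\|\overline{\mathbf D}\|^2+8\eta^2L^2a_tm_t\,V(\mathbf D)-L^2V(\mathbf X_t)
$$
on the right. Since $8\eta^2L^2a_tm_t\le1$, this term is at most zero by (10). ∎

**Lemma 2** (Bound on the weights). *For every $s\in[T]$, $a_sm_s\le2c_s$.*

*Proof.* Put $r_t=\rho_{s,t-1}^2$, so that $a_s=\sum_{t=s+1}^Tr_t$. Then
$$
a_sm_s=a_s+a_s^2=\sum_{t=s+1}^Tr_t\Big(1+r_t+2\sum_{l=s+1}^{t-1}r_l\Big)
\overset{(a)}{\le}2\sum_{t=s+1}^T(t-s)\rho_{s,t-1}^2\overset{(b)}{\le}2c_s,
$$
where (a) holds because every $r_l\le1$, and (b) holds because $\rho_{s,t-1}\le\rho_{l,t-1}$ for each of the $t-s$ indices $l=s,\dots,t-1$. ∎

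### C. Proof of Theorem 1

*Proof.* By Lemma 2, (7) and (5), we have $8\eta^2L^2a_tm_t\le16\eta^2L^2c_t\le1$ for all $t\in[T]$, and also $\eta L\le1$. So Lemma 1 applies at every step and gives
$$
\mathbb E\Psi_{t+1}+\mathbb E\|\nabla f(\bar x_t)\|^2\le\mathbb E\Psi_t+\frac{\eta L\sigma^2}{n}+\eta^2L^2\big(2a_t\sigma^2+16c_t\kappa^2\big).
$$
Since $V(\mathbf X_1)=0$, we have $\Psi_1=2\Delta/\eta$, and by induction all these expectations are finite. Averaging over $t\in[T]$, and using $\Psi_{T+1}\ge0$ and (7), yields (6). ∎
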